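# Widening the Network Removes Client Drift Only Through Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks suffer less from non-IID data in federated learning. Jian and Liu (2025) explain this by an equivalence between infinite-width FedAvg and centralized gradient descent (GD), which neglects second-order terms in $s$, the product of the step size and the number of local steps. We keep those terms and determine what width contributes. We study label-skewed clients with $N$ noisy labels, a fixed small $s$, and a linearized network with $w$ parameters. We prove that FedAvg can generalize only by memorizing. At every round, its excess risk is asymptotically at least of order $s^2$ times the fourth power of its training loss, with a correction exponentially small in $1/s$ when the clients are unequally skewed. Consequently, even the best round has excess risk of order at least $\min\{s^2,N/w\}$. Two-layer random-feature networks attain this order, whereas centralized GD is consistent with $w\ll N$. In a fixed input dimension, infinite-width ReLU FedAvg is inconsistent for every choice of the number of rounds.

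## 1. Introduction

In federated learning (FL), clients train a shared model by alternating local optimization with averaging (McMahan et al., 2017). When their data distributions differ, the local updates pull in different directions, and their average is biased. This bias is called client drift. It can be corrected by changing the algorithm (Karimireddy et al., 2020), or reduced by shortening the local updates at the price of more communication.

Jian and Liu (2025) ask whether a wider network is enough. Their experiments with label-skewed clients show that the gap between IID and non-IID training shrinks with width. They also show that infinite-width FedAvg follows centralized GD once terms of order $s^2$ per round are neglected, where $s=\eta\tau$ for step size $\eta$ and $\tau$ local steps. Client drift, however, consists of exactly those terms. Without them, a linear model of any size follows centralized GD. It remains to explain how width acts on the drift, and how much width is needed.

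We answer both questions for linearized networks. Under label skew, a noisy label is correlated with the client that stores it, so the clients disagree even at the Bayes predictor. The resulting bias persists until the model has fitted the noise in the individual labels. Width allows the model to do this without damaging its test predictions. We make three contributions.

- **Memorization is necessary.** We bound the excess test risk of FedAvg from below by its *training* loss, at every width and every round (Theorem 1). The proof needs no spectral decay, conditioning or Gaussianity of the features.
- **A sharp width law.** The excess risk at the best round is at least of order $\min\{s^2,N/w\}$, and two-layer networks attain this order (Theorems 2 and 3). A nonasymptotic lower bound covers long local training and arbitrary heterogeneity (Theorem 4).
- **Separation from centralized learning.** On the same data, centralized GD is consistent with $w\ll N$ and $o(N)$ steps. FedAvg needs $w/N\to\infty$ and at least $N/s$ rounds. In a fixed dimension it fails even at infinite width.

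## 2. Related Work

**Data Heterogeneity.** On quadratics, FedAvg minimizes a surrogate loss with a shifted minimizer (Pathak and Wainwright, 2020; Charles and Konečný, 2021). Mangold et al. (2024) expand this shift to first order, and Wang et al. (2022) measure it by the average drift at the optimum. Karimireddy et al. (2020) and Glasgow et al. (2022) give worst-case optimization lower bounds. The shift is zero when the model interpolates, so these results do not determine the test risk of an overparameterized model along its trajectory.

**Overparameterized FL.** Huang et al. (2021) and Song et al. (2023) prove convergence to zero training loss. Zhu et al. (2024) identify the limit of local GD in overparameterized regression with the centralized solution. Su et al. (2021) give risk upper bounds for kernel FedAvg, and our Lemma 1 starts from their block-matrix form of the iteration. Ju et al. (2024) compute the error of FedAvg in Gaussian linear models. We know of no earlier lower bound on the model size needed to remove drift from the test risk.

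**Benign Overfitting.** Interpolating noise can be harmless in high dimension (Bartlett et al., 2020; Mei et al., 2022). It is harmful for Sobolev-type kernels in a fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Boncoraglio and Zdeborová (2026) compare it with early stopping in centralized training. Ghosh and Belkin (2022) show that fitting below the noise level costs excess risk of order $N/w$, and we use a variant of their inequality. Feldman (2020) and Cheng et al. (2022) exhibit problems on which every near-optimal learner must memorize. Our problems can be learned without memorization. The need for it comes from FedAvg and the partition of the data.

## 3. Notations and Problem Formulation

We observe $N$ independent copies $(x_j,y_j,\iota_j)$ of a triple $(x,y,\iota)$. The label is $y\in\{\pm1\}$, and $\iota\in\{1,\dots,M\}$ is the client holding the example. Write
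$$\mathcal D_i=\{j:\iota_j=i\},\qquad \hat p_i=|\mathcal D_i|/N,\qquad p_i=\Pr(\iota=i)>0.$$
The Bayes predictor is $f^*(x)=\mathbb E[y\mid x]$. The noise $\varepsilon=y-f^*(x)$ has conditional variance $v(x)=1-f^*(x)^2$.

The model is $f_\theta(x)=\langle\theta,J(x)\rangle$. The feature $J(x)$ lies in a separable Hilbert space $\mathcal H$ of dimension $w\le\infty$, and $\|J(x)\|\le1$. The map $J$ is independent of the sample, and its kernel is $\Theta(x,x')=\langle J(x),J(x')\rangle$. This covers:

- last-layer training of a network;
- the tangent model of a finite network, as trained by Yu et al. (2022);
- the infinite-width model of Jian and Liu (2025), with the initial output subtracted.

We condition on the initialization throughout.

FedAvg starts at $\theta_0=0$. In round $t$, each nonempty client starts from $\theta_t$ and takes $\tau\ge2$ steps
$$\theta\leftarrow\theta+\frac{\eta}{|\mathcal D_i|}\sum_{j\in\mathcal D_i}\big(y_j-f_\theta(x_j)\big)J(x_j),\qquad 0<\eta\le1.$$
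The server averages the results with weights $\hat p_i$ to obtain $\theta_{t+1}$. Put $s=\eta\tau$, which corresponds to $\eta_0\tau$ in Jian and Liu (2025), and put $f_t=f_{\theta_t}$. The expected excess risk and training loss are
$$\mathcal E_t=\mathbb E\|f_t-f^*\|_{L^2}^2,\qquad \mathcal L_t=\mathbb E\,\frac1N\sum_{j}\big(y_j-f_t(x_j)\big)^2.$$

All limits are as $N\to\infty$, with $\eta$, $\tau$ and $M$ fixed. The law of $(x,y)$, the map $J$ and the size $w$ may depend on $N$. The round $t$ is deterministic and may depend on all of these.

## 4. Memorization Analysis

For a Hilbert-valued function $V$ of $(x,y,\iota)$, define the regularized approximation error
$$\mathcal A_T(V)=\inf_B\Big\{\mathbb E\|V-BJ(x)\|^2+\|B\|_{\rm HS}^2/T\Big\},$$
where $B$ ranges over Hilbert–Schmidt operators. It is a quadratic form in $V$, bounded by $\mathbb E\|V\|^2$. In the following assumptions, $p_i$, $h_i$ and $\gamma>0$ do not depend on $N$.

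**Assumption 1 (Label skew).** $\mathbb Ey=0$ and $\Pr(\iota=i\mid x,y)=p_i(1+h_iy)$, with $H:=\sum_ip_ih_i^2>0$.

**Assumption 2 (Noisy, informative labels).** $\gamma\le|f^*(x)|\le1-\gamma$ for all $x$.

**Assumption 3 (Positive kernel).** $\Theta(x,x')\ge\gamma$ for all $x,x'$.

**Assumption 4 (Expressive model).** $\mathcal A_T(f^*)+\mathbb E_{x'}\mathcal A_T\big(f^*\Theta(\cdot,x')\big)\to0$ as $N,T\to\infty$, where $x'$ is an independent input.

For balanced classes, every non-IID assignment that depends only on the label has the form in Assumption 1. The number $h_i$ is the mean label of client $i$, and $\sum_ip_ih_i=0$. We call the partition *equally skewed* if all $|h_i|$ are equal. Giving each client a single class is an example.

Assumption 2 covers labels flipped with a fixed probability in $(0,1/2)$, and it implies $v\ge\gamma$. Assumption 3 holds for nonnegative features with an output bias. It also holds for any bounded kernel after adding a large enough output bias and rescaling.

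Assumption 4 imposes no rate and no relation between $w$ and $N$. It holds if the data law is fixed and $\Theta$ converges in $L^2$ to a kernel with injective integral operator. Indeed, for a scalar function $V$ of $x$ we have $\mathcal A_T(V)=\langle V,(I+TL)^{-1}V\rangle$, where $L$ is the integral operator of $\Theta$. This is nonincreasing in $T$, so one may let $N\to\infty$ first and then $T\to\infty$.

**Theorem 1.** *Under Assumptions 1 to 4, there are $s_0,c>0$, depending only on $\gamma$ and $(p_i,h_i)_{i\le M}$, such that for $s\le s_0$,*
$$\mathcal E_t\ \ge\ c\,s^2\big(\mathcal L_t^4-b_s\big)-o(1)\qquad\text{uniformly over all }t\ge0.$$
*Here $b_s=0$ for an equally skewed partition, and $b_s=e^{-c/s}$ otherwise.*

Appendix B contains the proof.

**Proof Sketch.**

[**Step 1**] FedAvg is exactly centralized GD on labels from which each client subtracts its own drift function.

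[**Step 2**] The drift functions asymptotically solve a Volterra equation determined by the inputs. Its forcing term is the label noise that has not yet been memorized.

[**Step 3**] A leave-one-out identity transfers the drift to a fresh test input. We weight that input by how little it would have been memorized had it been in the sample. This weight cancels the amplification caused by ill-conditioned features.

[**Step 4**] Positivity of the kernel shows that the drift shrinks the prediction towards zero. The same Volterra equation bounds the training loss.

**Remark 1 (Consistency forces interpolation).** For an equally skewed partition, $\mathcal E_{t_N}\to0$ implies $\mathcal L_{t_N}\to0$. For a general partition, it implies $\limsup\mathcal L_{t_N}\le e^{-c/(4s)}$. The Bayes predictor itself has expected training loss at least $\gamma$. Stopping when the training loss reaches the noise level therefore cannot give consistency.

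## 5. Generalization Performance

We first turn Theorem 1 into lower bounds on model size and communication.

**Theorem 2.** *Under Assumptions 1 to 4, the following hold for $s\le s_0$, after decreasing $c$ and $s_0$ if necessary.*

*(a) $\displaystyle\inf_{t\ge0}\mathcal E_t\ge c\min\{s^2,N/w\}-o(1)$.*

*(b) $\displaystyle\inf_{t\le N/s}\mathcal E_t\ge cs^2-o(1)$, for any $w\le\infty$.*

*(c) Suppose the data law and kernel are fixed, and the inputs have a bounded density on $\mathbb S^d$ with $d\ge3$. Suppose the reproducing kernel Hilbert space is the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$, with an equivalent norm. Then $\displaystyle\liminf_{N}\inf_{t\ge0}\mathcal E_t>0$.*

The space in (c) is that of the neural tangent kernel of a deep ReLU network (Bietti and Bach, 2021; Chen and Xu, 2021).

To show that (a) is sharp, we use a *cluster model* with inputs $x=(\bar x,\xi)$. The signal $\bar x$ takes finitely many values in a Euclidean space. The law of $(\bar x,y,\iota)$ is fixed and satisfies Assumptions 1 and 2. The component $\xi$ is independent and uniform on $\mathbb S^{d-1}$, with $d/N\to\infty$. We train the output layer of a two-layer network of width $n\to\infty$:
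$$J(x)=\frac1{\sqrt2}\Big(1,\ \big(n^{-1/2}\sigma(\langle W_k,x\rangle+b_k)\big)_{k\le n}\Big).$$
The weights and biases are independent standard Gaussians. The activation $\sigma:\mathbb R\to[0,1]$ is Lipschitz, nondecreasing and nonconstant. Here $w=n+1$.

**Theorem 3.** *(a) Let Assumptions 1 and 4 hold, now allowing $H=0$, and let $s\le1$. At $t=\lceil N^{1/3}\rceil$ we have $\mathcal E_t\le4Hs^2+o(1)$. Centralized GD with step size $\eta$ and $t\tau$ steps has excess risk $o(1)$.*

*(b) In the cluster model, the following hold on sets of initializations whose probability tends to one. Assumptions 3 and 4 are satisfied. For every $s$, if $n\ge CN$ and $t=\lceil CN\log N/\min\{s,1\}\rceil$, then $\mathcal E_t\le CN/n+o(1)$. Consequently, for $s\le s_0$ and every sequence $n\to\infty$,*
$$c\min\Big\{s^2,\frac Nn\Big\}-o(1)\ \le\ \inf_{t\ge0}\mathcal E_t\ \le\ C\min\Big\{s^2,\frac Nn\Big\}+o(1).$$
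*The constants depend only on $\sigma$ and the law of $(\bar x,y,\iota)$.*

**Remark 2 (The width that heterogeneity costs).** In the cluster model, FedAvg is consistent for some choice of rounds if and only if $n/N\to\infty$. Centralized GD and FedAvg on an IID partition need only $n\to\infty$.

**Remark 3 (Delayed generalization).** When $n/N\to\infty$ in this model, FedAvg reaches excess risk of order $s^2$ within $\lceil N^{1/3}\rceil$ rounds. It cannot improve on this order before round $N/s$, and it is consistent after $O(N\log N/s)$ rounds. Thus the equivalence with centralized GD at matched iteration counts fails for every fixed $s\le s_0$, however wide the network is.

Finally, we remove the restriction to small $s$ from the width lower bound. Define
$$\varphi(\lambda)=\frac1\tau\sum_{k=0}^{\tau-1}(1-\eta\lambda)^k,\qquad A_i=\mathbb E[J\otimes J\mid\iota=i],\qquad \Delta=\sum_ip_i\,\varphi(A_i)\,\mathbb E[\varepsilon J\mid\iota=i].$$
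The vector $\Delta$ is the average drift of Wang et al. (2022), evaluated on the population at the Bayes predictor.

**Theorem 4.** *Without Assumptions 1 to 4, for all $N$, $t$, $\tau$, $\eta\le1$ and $w<\infty$,*
$$\Big(1+\sqrt{\frac{M(w+1)}N}\Big)\sqrt{\mathcal E_t}\ \ge\ \|\Delta\|-\frac1{\sqrt{s(2t+1)}}-(1+2s)\sqrt{\frac MN}.$$

**Remark 4 (Any nonzero drift requires $w\gg N$).** If $\|\Delta\|$ stays bounded away from zero and $t\to\infty$, the excess risk is asymptotically at least of order $\min\{1,N/w\}$. For $n\ge CN$, Theorem 3(b) matches this dependence on width at every $s$.

Theorems 2, 3 and 4 are proved in Appendices C, D and E.

## 6. Conclusion and Future Directions

Under label skew with noisy labels, a wide linearized network escapes client drift by overfitting benignly. Without memorization FedAvg pays order $s^2$, and with memorization it pays at least order $N/w$. The smaller of these two costs is attained.

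Our results concern fixed features, the square loss and deterministic stopping rounds. They do not bound the classification error from below, and we do not claim that the exponent four in Theorem 1 is optimal. Two questions seem most important: whether feature learning can remove drift without memorization, and whether Theorem 1 holds for large $s$ and with $b_s=0$ for every partition.

## Appendix A. Essential Lemmas

Equip $\mathbb R^N$ with $\langle a,b\rangle_N=N^{-1}\sum_ja_jb_j$, and identify functions with their values on the sample. Write $X=(x_1,\dots,x_N)$ and $J_j=J(x_j)$. Let $\Phi\theta=(\langle\theta,J_j\rangle)_j$, so that $\Phi^*a=N^{-1}\sum_ja_jJ_j$. Put
$$K=\Phi\Phi^*,\qquad \hat A=\Phi^*\Phi,\qquad A=\mathbb E[J\otimes J],\qquad r_t=y-\Phi\theta_t.$$
Let $\hat A_i$ and $\hat g_{t,i}$ be the averages of $J_j\otimes J_j$ and $r_{t,j}J_j$ over $\mathcal D_i$, with empty averages equal to zero. Let $K_i=(\Theta(x_j,x_k)/|\mathcal D_i|)_{j,k\in\mathcal D_i}$, and let $P$ be block diagonal with blocks $\varphi(K_i)$.

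Set $\kappa=\eta(\tau-1)/2\in[s/4,s/2]$ and
$$\Psi(\lambda)=\frac{1-\varphi(\lambda)}\lambda=\frac\eta\tau\sum_{k<\tau}\sum_{l<k}(1-\eta\lambda)^l.$$
On $[0,1]$ we have $\kappa(1-s)\le\Psi\le\kappa$.

We repeatedly use two elementary facts. First, an average of $N$ bounded independent Hilbert-valued variables is within $O(N^{-1/2})$ of its mean in $L^2$. Second,
$$x^u-x^t\le(t-u)/t\qquad(0\le x\le1,\ 0\le u\le t,\ t\ge1).\tag{1}$$

**Lemma 1 (Exact dynamics).** *We have $\theta_{t+1}-\theta_t=s\Phi^*Pr_t$, with $\frac12\min\{s,1\}I\preceq sP\preceq sI$. The operator $\mathcal P=s\Phi^*P\Phi$ has spectrum in $[0,1]$, and*
$$\|\Phi^*Pr_t\|^2\le\frac1{s(2t+1)},\qquad\|\theta_t\|\le2\sqrt{st},\qquad\langle\theta_t,\Phi^*Pr_t\rangle\ge0.$$
*If $\Phi\theta^\circ=y$, then $\theta_t=(I-(I-\mathcal P)^t)\theta^\circ$. If $s\le1$, then for $u\le t$,*
$$\|r_t\|_N^2\le2\langle y,Pr_t\rangle_N\le2,\qquad\|r_t-r_u\|_N\le\sqrt2\,(t-u)/t.$$

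*Proof.* Client $i$ moves by $s\varphi(\hat A_i)\hat g_{t,i}=s|\mathcal D_i|^{-1}\sum_{j\in\mathcal D_i}(Pr_t)_jJ_j$. Averaging gives the recursion. On $[0,1]$ we have $1-e^{-s}\le s\varphi\le s$, which bounds $P$.

The operator $\mathcal P=\sum_i\hat p_i\big(I-(I-\eta\hat A_i)^\tau\big)$ has spectrum in $[0,1]$. Hence so does $\tilde{\mathcal P}=sP^{1/2}KP^{1/2}$, and
$$P^{1/2}r_t=(I-\tilde{\mathcal P})^tP^{1/2}y.$$
The spectral theorem and (1) give the norm bounds involving $r_t$. Summing the increments bounds $\|\theta_t\|$. The increments equal $(I-\mathcal P)^t\theta_1$, so their pairwise inner products are nonnegative. Finally, $\theta_{t+1}-\theta^\circ=(I-\mathcal P)(\theta_t-\theta^\circ)$. ∎

**Lemma 2 (Quadratic forms).** *Let $Z,V$ be bounded Hilbert-valued functions of $(x,y,\iota)$ with $\mathbb E[Z\mid x]=0$. For an $X$-measurable matrix $F$ with $\|F\|_{\rm op}\le\beta$, put*
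$$T(F)=\frac1N\sum_{j,k}F_{jk}\,Z_j\otimes V_k-\frac1N\sum_jF_{jj}\,\mathbb E[Z\otimes V\mid x_j].$$
*Then $\mathbb E\|T(F)\|_{\rm HS}^2\le C\beta^2/N$.*

*Proof.* Condition on $X$ and write $V=\bar V+\tilde V$, with $\bar V=\mathbb E[V\mid x]$. The terms $Z_j\otimes(F\bar V)_j$ are independent and centered, and their second moments sum to at most $CN\beta^2$. The same holds for the centered diagonal terms involving $\tilde V$. The remaining terms $F_{jk}Z_j\otimes\tilde V_k$, $j\ne k$, are orthogonal for distinct unordered pairs $\{j,k\}$. They contribute at most $C\|F\|_F^2\le CN\beta^2$. Divide by $N^2$. ∎

For the next two lemmas assume $s\le1/8$, and put
$$G=I-sK,\qquad W_m=G^{m-1}-G^m,\qquad a_m=\frac{\operatorname{tr}G^m}N,\qquad\omega_m=a_{m-1}-a_m.$$
Then $0\preceq W_m\preceq I/m$. The number $a_t$ measures the fraction of the sample's degrees of freedom not yet fitted.

Add an independent example with index $0$. Define
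$$K_+=\big(\Theta(x_j,x_k)/N\big)_{0\le j,k\le N},\qquad\mathbf k=\big(\Theta(x_0,x_j)\big)_{1\le j\le N},$$
$$a^+=\big((I-sK_+)^t\big)_{00}\in[0,1],\qquad S_mV=\frac sN\sum_{l<m}\mathbf k^\top G^l(V_1,\dots,V_N).$$
Thus $S_mV$ is the prediction at $x_0$ after $m$ centralized steps of size $s$ on the labels $V_j$.

**Lemma 3 (Prediction at a fresh input).** *For $1\le m\le t$ and square-integrable Hilbert-valued $V$,*
$$\|a^+(V_0-S_mV)\|_{L^2}+m\,\|a^+(S_m-S_{m-1})V\|_{L^2}\le C\,\mathcal A_{sm}(V)^{1/2},$$
*where $C$ is an absolute constant.*

*Proof.* The spectra of $sK$ and $sK_+$ lie in $[0,1/4]$. For complex $\lambda\notin[-1/4,0]$, set
$$R=\lambda(sK_++\lambda)^{-1},\qquad e(\lambda)=V_0-\frac sN\mathbf k^\top(sK+\lambda)^{-1}(V_1,\dots,V_N).$$
The Schur complement formula gives $(RV)_0=R_{00}\,e(\lambda)$.

Let $\mathcal C$ be the positively oriented triangle with vertices $\frac1{4m}$ and $-\frac12\pm\mathrm i(\frac12+\frac1{4m})$. By residues,
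$$V_0-S_mV=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(1+\lambda)^me(\lambda)\frac{d\lambda}\lambda,\qquad(S_{m-1}-S_m)V=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(1+\lambda)^{m-1}e(\lambda)\,d\lambda.\tag{2}$$

Fix $\lambda\in\mathcal C$. Then $|\lambda|\ge1/(6m)$, and $|\lambda+\mu|\ge c(|\lambda|+\mu)$ for $\mu\in[0,1/4]$. As $\mu$ varies, the numbers $\lambda/(\lambda+\mu)$ lie in a sector of opening at most $3\pi/4$. Let $\nu$ be the spectral measure of $sK_+$ at coordinate $0$. Then
$$|R_{00}|=\Big|\int\frac\lambda{\lambda+\mu}\,d\nu\Big|\ge c\int\frac{d\nu}{1+m\mu}\ge c\int(1-\mu)^t\,d\nu=c\,a^+.$$

By exchangeability, $\mathbb E\|(RV)_0\|^2=(N+1)^{-1}\mathbb E\sum_j\|(RV)_j\|^2$. Split $V=(V-BJ)+BJ$. Use $\|R\|\le C$ on the first part and $\|RK_+R^*\|\le C|\lambda|/s$ on the second. Optimizing over $B$ gives
$$\mathbb E\|a^+e(\lambda)\|^2\le C\,\mathbb E\|(RV)_0\|^2\le C(1+m|\lambda|)\,\mathcal A_{sm}(V).$$

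On the slanted sides, $\lambda=\frac1{4m}-r\pm\mathrm ir$ with $0\le r\le\frac34$, and $|1+\lambda|\le1+\frac1{4m}-\frac r4$. On the vertical side, $|1+\lambda|^2\le\frac{13}{16}$. Hence
$$\oint_{\mathcal C}|1+\lambda|^{m-1}(1+m|\lambda|)^{1/2}\,|d\lambda|\le C/m.$$
Apply Minkowski's inequality to (2), using $|\lambda|^{-1}\le6m$ in the first integral. ∎

**Lemma 4 (Renewal inequality).** *Let $0<\varrho\le1/8$ and $t\ge1$. Suppose $0\le d_u\le a_u+\varrho\sum_{m=1}^u\omega_md_{u-m}$ for $0\le u\le t$. Then $d_u\le1$ for all $u\le t$, and*
$$a_t+\varrho\sum_{m=1}^t\omega_md_{t-m}\le a_t^{1-2\varrho}.$$

*Proof.* Put $\rho=a_t^{1/t}\in[7/8,1]$ and $\tilde\rho=\rho+\varrho(1-\rho)$. Jensen's inequality gives $a_m\le\rho^m$ for $m\le t$.

The expression $a_u+\varrho\sum_{m=1}^u(a_{m-1}-a_m)\tilde\rho^{\,u-m}$ has nonnegative coefficients in $a_0,\dots,a_u$. Replacing each $a_m$ by $\rho^m$ turns it into $\tilde\rho^{\,u}$. By induction, the right side of the hypothesis is therefore at most $\tilde\rho^{\,u}$. Finally, $\tilde\rho/\rho\le e^{2\varrho(1-\rho)}\le\rho^{-2\varrho}$. ∎

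## Appendix B. Proof of Theorem 1

The constants $c,C$ depend only on $\gamma$ and the partition, and $s_0$ is decreased finitely many times. Let $\alpha_t=\mathbb Ea_t$. Let $a_*=0$ for an equally skewed partition and $a_*=e^{-c_1/s}$ otherwise, with $c_1$ chosen in B.4. We prove that, uniformly in $t$,
$$\mathcal E_t\ge cs^2\alpha_t^3\,\mathbf 1\{\alpha_t\ge2a_*\}-o(1),\qquad\mathcal L_t\le3\alpha_t^{3/4}+o(1).\tag{3}$$
These imply the theorem. If $\alpha_t\ge2a_*$, combine the two bounds. Otherwise $\mathcal L_t^4\le648a_*^3+o(1)\le a_*+o(1)$, and there is nothing to prove.

Every sequence $t_N$ has a subsequence that is constant or tends to infinity, so it suffices to treat these two cases. In B.1–B.5 we assume $t=t_N\to\infty$. We write $Y_u\approx Y'_u$ if
$$\mathbb E\max_{\vartheta t\le u\le t}\|Y_u-Y'_u\|\to0\qquad\text{for every fixed }\vartheta\in(0,1).$$

### B.1. The Drift Functions

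Put $\pi_i(x)=p_i(1+h_if^*(x))$. Define the following elements of $\mathcal H^M$:
$$U=\big(\mathbf 1\{\iota=i\}J(x)\big)_i,\qquad\bar U=\big(\pi_i(x)J(x)\big)_i,\qquad Z=U-\bar U,\qquad\zeta_u=\big(\Psi(\hat A_i)\hat g_{u,i}\big)_i.$$
Operators on $\mathcal H$ act on $\mathcal H^M$ blockwise. The vector $z_u=(I-P)r_u$ has entries $z_{u,j}=\langle U_j,\zeta_u\rangle$. Lemma 1 reads $\theta_{u+1}=(I-s\hat A)\theta_u+s\Phi^*(y-z_u)$. Therefore
$$r_u=G^uy+\sum_{m=1}^uW_mz_{u-m},\qquad f_t(x_0)=S_ty-\sum_{m=1}^t\big\langle(S_m-S_{m-1})U,\zeta_{t-m}\big\rangle.\tag{4}$$

Let $\Lambda$ be the maximum of $1/\hat p_i$ over nonempty clients. It is at most $N$, and at most $2/\min_ip_i$ outside an event of exponentially small probability. Each of its moments is therefore bounded.

The block $\zeta_{u,i}$ is $\Phi^*$ applied to $\hat p_i^{-1}\Psi(K_i)(r_u|_{\mathcal D_i})$, extended by zero. The polar decomposition of $\Phi^*$ and Lemma 1 give
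$$\zeta_u=\hat A^{1/2}\zeta'_u,\qquad\|\zeta'_u\|\le\Lambda,\qquad\|\zeta'_u-\zeta'_{u-m}\|\le\Lambda m/u.\tag{5}$$
The same two bounds hold for $\zeta_u$. We also use $\|\hat A^{1/2}-A^{1/2}\|\le\|\hat A-A\|^{1/2}$, which is $O(N^{-1/4})$ in $L^4$.

If $\mathcal A_t(V)\to0$, then
$$\frac1N\sum_jV_j\,(Pr_u)_j\approx0.\tag{6}$$
To see this, split $V=BJ+(V-BJ)$. By Lemma 1, the expected maximum over $\vartheta t\le u\le t$ is at most $C(1+(s\vartheta)^{-1/2})\mathcal A_t(V)^{1/2}$.

Taking $B=A^{1/2}$ gives $\mathcal A_T(A^{1/2}J)\le1/T$. Diagonalizing $A$ gives $\mathcal A_T(f^*A^{1/2}J)=\mathbb E_{x'}\mathcal A_T(f^*\Theta(\cdot,x'))$. By Assumption 4,
$$\mathcal A_T(A^{1/2}\bar U)\to0\qquad(N,T\to\infty).\tag{7}$$

Let $Y_u=N^{-1}\sum_j\bar U_j(Pr_u)_j$. By (6) and (7), $A^{1/2}Y_u\approx0$. Also $Y_u=\hat A^{1/2}Y'_u$ with $\|Y'_u\|\le\sqrt2$, so $\|Y_u\|^2\le\sqrt2\,\|\hat A^{1/2}Y_u\|$. Hence $Y_u\approx0$.

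Define $D_u=N^{-1}\sum_jZ_jr_{u,j}$ and $\bar\Gamma=\mathbb E[\bar U\otimes\bar U]$. Since $r_u=Pr_u+z_u$,
$$(\hat p_i\hat g_{u,i})_i=D_u+Y_u+\frac1N\sum_j\bar U_j\langle U_j,\zeta_u\rangle\approx D_u+\bar\Gamma\zeta_u.$$
Apply $\Psi(\hat A_i)$ to block $i$, and replace $\hat A_i,\hat p_i$ by $A_i,p_i$. With $Q_0=\operatorname{diag}(\Psi(A_i)/p_i)$, this gives $\zeta_u\approx Q_0(D_u+\bar\Gamma\zeta_u)$. Put $Q=(I-Q_0\bar\Gamma)^{-1}Q_0$. For small $s_0$,
$$\zeta_u\approx QD_u,\qquad\|Q\|\le\varrho:=\frac{2\kappa}{\min_ip_i}\le\frac18,\qquad\big\|Q-\kappa\operatorname{diag}(1/p_i)\big\|\le C\kappa s.\tag{8}$$

### B.2. The Volterra Equation

Assumption 1 gives $\mathbb E[Zy\mid x]=(p_ih_iv(x)J(x))_i$. Put $\Gamma(x)=\mathbb E[Z\otimes Z\mid x]$ and
$$\chi_u=\frac1N\sum_j(G^u)_{jj}v(x_j)J_j,\qquad D_u^0=(p_ih_i\chi_u)_i,\qquad\Gamma_m=\frac1N\sum_j(W_m)_{jj}\Gamma(x_j).$$
Then $\|D_u^0\|\le a_u$ and $\|\Gamma_m\|\le\omega_m$. We claim that
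$$D_u\approx D_u^0+\sum_{m=1}^u\Gamma_m\zeta_{u-m}.\tag{9}$$

Let $T_y$ and $T_U$ be the forms of Lemma 2 with $V=y$ and $V=U$. By (4), the difference of the two sides is $T_y(G^u)+\sum_{m\le u}T_U(W_m)\zeta_{u-m}$. Add and subtract $\zeta_u$ in each term. Use (5), together with $\sum_{m\le u}W_m=I-G^u$ and $G^u=G^t+\sum_{u<m\le t}W_m$. For $\vartheta t\le u\le t$, the difference has norm at most
$$C\Lambda\sum_{T\in\{T_y,T_U\}}\Big(\|T(I)\|+\|T(G^t)\|+\sum_{m\le t}\frac m{\vartheta t}\|T(W_m)\|\Big).$$
By Lemma 2, its expectation is $O(\vartheta^{-1}N^{-1/2})$. This proves (9).

Define $X$-measurable sequences by
$$\bar D_u=D_u^0+\sum_{m=1}^u\Gamma_m\bar\zeta_{u-m},\qquad\bar\zeta_u=Q\bar D_u.\tag{10}$$
Lemma 4 applies to $d_u=\|\bar D_u\|$. It gives $\|\bar D_u\|\le1$ and
$$\|\bar D_t-D_t^0\|\le\sum_{m=1}^t\omega_m\|\bar\zeta_{t-m}\|\le a_t^{1-2\varrho}-a_t.\tag{11}$$

Let $\delta_u=\|\zeta_u-\bar\zeta_u\|\le2\Lambda$. By (8)–(10), $\delta_u\le\varrho\sum_m\omega_m\delta_{u-m}$ up to a term that is $\approx0$. For $u\ge\vartheta t$, inequality (1) shows that the weights $\omega_m$ with $u-m<\vartheta^2t$ sum to at most $\vartheta+o(1)$. Therefore $\ell(\vartheta)=\limsup_N\mathbb E\max_{\vartheta t\le u\le t}\delta_u$ satisfies
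$$\ell(\vartheta)\le\varrho\,\ell(\vartheta^2)+C\vartheta.$$
The function $\ell$ is bounded and nonincreasing. Letting $\vartheta\downarrow0$ gives $\ell(0+)\le\varrho\,\ell(0+)$, so $\ell\equiv0$. The bounded fourth moments of $\delta_u$, and the same splitting of the weights, now give
$$\max_{\vartheta t\le u\le t}\|\delta_u\|_{L^2}\to0,\qquad\mathbb E\sum_{m=1}^t\omega_m\delta_{t-m}\to0.\tag{12}$$

### B.3. The Bias at a Test Input

Let $\psi=a^+\operatorname{sgn}f^*(x_0)$, which depends only on $(x_0,X)$. We show that
$$\mathbb E\big[\psi\,(f^*(x_0)-f_t(x_0))\big]=\mathbb E\big[\psi\,\langle\bar U_0,\bar\zeta_t\rangle\big]+o(1).\tag{13}$$
Insert $U=Z+\bar U$ into (4), and write $\nabla_m=S_m-S_{m-1}$. There are three contributions.

**1) The labels.** We have $\mathbb E[\psi S_ty]=\mathbb E[\psi S_tf^*]$. By Lemma 3 and Assumption 4, this equals $\mathbb E[\psi f^*(x_0)]+o(1)$.

**2) The centered part.** The variables $Z_j$ have mean zero given $(x_0,X)$. We may therefore replace $\zeta_u$ by $\zeta_u^\circ=\zeta_u-\mathbb E[\zeta_u\mid X]$. Lemma 3 gives
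$$\Big|\mathbb E\,\psi\sum_{m\le t}\langle\nabla_mZ,\zeta_{t-m}\rangle\Big|\le C\|\zeta_t^\circ\|_{L^2}+\sum_{m\le t}\frac Cm\|\zeta_{t-m}^\circ-\zeta_t^\circ\|_{L^2}.$$
By (5), each summand is at most $C/t$. Those with $m\le\vartheta t$ or $m\ge(1-\vartheta)t$ contribute at most $C\vartheta+o(1)$. Since $\|\zeta_u^\circ\|_{L^2}\le\|\delta_u\|_{L^2}$, the other terms contribute $o(1)$ by (12). As $\vartheta$ is arbitrary, this part is $o(1)$.

**3) The mean part.** We have
$$\sum_{m\le t}\langle\nabla_m\bar U,\zeta_{t-m}\rangle-\langle\bar U_0,\zeta_t\rangle=\langle S_t\bar U-\bar U_0,\zeta_t\rangle+\sum_{m\le t}\langle\nabla_m\bar U,\zeta_{t-m}-\zeta_t\rangle.$$
Substitute $\zeta_u=A^{1/2}\zeta'_u+(\hat A^{1/2}-A^{1/2})\zeta'_u$, and move $A^{1/2}$ onto $\bar U$. By Lemma 3, (5) and Hölder's inequality, the right side multiplied by $\psi$ has $L^1$ norm at most
$$C\mathcal A_{st}(A^{1/2}\bar U)^{1/2}+\frac Ct\sum_{m\le t}\mathcal A_{sm}(A^{1/2}\bar U)^{1/2}+CN^{-1/4}.$$
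This is $o(1)$ by (7). Finally, (12) lets us replace $\zeta_t$ by $\bar\zeta_t$, which proves (13).

### B.4. The Sign of the Drift

We show that
$$a_t\ge a_*\quad\Longrightarrow\quad\operatorname{sgn}f^*(x_0)\,\langle\bar U_0,\bar\zeta_t\rangle\ge\tfrac12\kappa H\gamma^3a_t.\tag{14}$$
Assumptions 2 and 3 give $\langle J_0,\chi_t\rangle\ge\gamma^2a_t$.

**1) General partitions.** We have $\sum_i\pi_i(x_0)h_i=Hf^*(x_0)$. By (8) and (11),
$$\big|\langle\bar U_0,\bar\zeta_t\rangle-\kappa Hf^*(x_0)\langle J_0,\chi_t\rangle\big|\le C\kappa a_t\big(s+a_t^{-2\varrho}-1\big).$$
If $a_t\ge e^{-c_1/s}$, then $a_t^{-2\varrho}\le e^{2c_1/\min_ip_i}$. Choosing $c_1$ and $s_0$ small gives (14).

**2) Equally skewed partitions.** Let $|h_i|=h$, and call $\operatorname{sgn}h_i$ the type of client $i$. Each type has total weight $1/2$, and $A_i$ depends only on the type.

Suppose $D=(p_i\operatorname{sgn}(h_i)\,g)_i$ for some $g\in\mathcal H$. The Neumann series for $Q$ shows that the blocks of $QD$ depend only on the type. By (8), they are $\zeta^\pm=\pm\kappa g+O(\kappa s\|g\|)$. Block $i$ of $\Gamma(x)\zeta$ is $\pi_i(x)(\langle J(x),\zeta_i\rangle-\langle\bar U,\zeta\rangle)J(x)$. For $\zeta=QD$ it equals
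$$p_i\operatorname{sgn}(h_i)\,\frac{1-h^2f^*(x)^2}2\,\langle J(x),\zeta^+-\zeta^-\rangle\,J(x).$$

Let $\mathcal K$ be the cone of nonnegative combinations of $J_1,\dots,J_N$. For $g\in\mathcal K$, Assumption 3 gives $\langle J(x),g\rangle\ge\gamma\|g\|$. For small $s_0$, it follows that $\langle J(x),\zeta^+-\zeta^-\rangle\ge0$. Since $\chi_u\in\mathcal K$ and $(W_m)_{jj}\ge0$, induction in (10) yields
$$\bar D_u=(p_i\operatorname{sgn}(h_i)\,g_u)_i\qquad\text{with}\qquad g_u-h\chi_u\in\mathcal K.$$
Thus $\langle\bar U_0,\bar\zeta_t\rangle=\kappa hf^*(x_0)\langle J_0,g_t\rangle+O(\kappa s\|g_t\|)$. Moreover, $\langle J_0,g_t\rangle\ge\max\{\gamma\|g_t\|,\,h\gamma^2a_t\}$. This gives (14) with no restriction on $a_t$.

### B.5. Proof of (3) When $t\to\infty$

The function $(1-s\lambda)^t$ is monotone on $[0,2]$ with values in $[0,1]$. By eigenvalue interlacing, deleting one row and the corresponding column of $K$ or $K_+$ decreases its trace by a number in $[0,1]$. The Efron–Stein inequality then gives $\operatorname{Var}a_t\le1/N$. Exchangeability gives $\mathbb Ea^+=\alpha_t+O(1/N)$.

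Suppose $\alpha_t\ge2a_*$. Then $\Pr(a_t<a_*)\to0$. Since $\mathbb E\psi^2\le\mathbb Ea^+$, equations (13) and (14) and the Cauchy–Schwarz inequality give
$$\sqrt{(\alpha_t+o(1))\,\mathcal E_t}\ \ge\ \tfrac12\kappa H\gamma^3\alpha_t^2-o(1).$$
Along subsequences on which $\alpha_t$ converges, this is the first bound in (3). The bound is trivial when the limit is zero.

For the second bound, Lemma 1 gives
$$\tfrac12\|r_t\|_N^2\le\langle f^*,Pr_t\rangle_N+\langle\varepsilon,r_t\rangle_N-\langle\varepsilon,z_t\rangle_N.$$
The first term is $o(1)$ in $L^1$ by (6). For the second, repeat the proof of (9) with $\varepsilon$ in place of $Z$. Using (11) and (12),
$$\mathbb E\langle\varepsilon,r_t\rangle_N\le\mathbb E\Big[a_t+\sum_m\omega_m\|\zeta_{t-m}\|\Big]+o(1)\le\mathbb Ea_t^{1-2\varrho}+o(1).$$
The third term is bounded in expectation by $2\mathbb E\|\zeta_t\|\le2\varrho\,\mathbb Ea_t^{1-2\varrho}+o(1)$. Since $\varrho\le1/8$, Jensen's inequality gives $\mathcal L_t\le3\alpha_t^{3/4}+o(1)$.

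### B.6. Proof of (3) When $t$ Is Constant

Since $\operatorname{tr}K\le1$, Jensen's inequality gives
$$a_t\ge(1-s/N)^t.\tag{15}$$
Thus $\alpha_t\to1$, and the second bound in (3) follows from $\mathcal L_t\le2$.

Put $e=f_t-f^*$ and $\chi=\mathbb E[vJ]$, and let $\mathbb E_0$ denote expectation over a fresh example. Assumption 1 gives $\mathbb E[\varepsilon J\mid\iota=i]=h_i\chi$. By Lemma 1,
$$\sum_i\hat p_i\langle\theta_t,\varphi(\hat A_i)\hat g_{t,i}\rangle\ge0.$$
As $\theta_t$ is bounded, we may replace empirical averages by population averages, with error $o(1)$ in $L^1$. Using $\varphi(A_i)=I-A_i\Psi(A_i)$, we obtain
$$0\le-\mathbb E_0[f_te]-\sum_ip_i\big\langle A_i\theta_t,\ \Psi(A_i)\big(h_i\chi-\mathbb E_0[eJ\mid\iota=i]\big)\big\rangle+o(1).$$
Here $A_i\theta_t=\mathbb E[(1+h_if^*)f^*J]+\mathbb E_0[eJ\mid\iota=i]$. The terms not involving $e$ sum to
$$-\kappa H\,\mathbb E\big[f^{*2}\langle J,\chi\rangle\big]+O(\kappa s)\le-\tfrac12\kappa H\gamma^4.$$
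The others have expectation at most $C(\sqrt{\mathcal E_t}+\mathcal E_t)$. Hence $\mathcal E_t\ge cs^2-o(1)$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

For $t\le N/s$, (15) gives $\alpha_t\ge1/4\ge2a_*$. Part (b) follows from (3).

For (a) and (c), decrease $s_0$ so that $b_s\le\frac12(\gamma/4)^4$. Theorem 1 then gives $\mathcal E_t\ge cs^2-o(1)$ whenever $\mathcal L_t>\gamma/4$. Suppose instead that $\mathcal L_t\le\gamma/4$. With $\bar v=\mathbb Ev\ge\gamma$,
$$\mathbb E\langle\varepsilon,f_t\rangle_N=\bar v-\mathbb E\langle\varepsilon,r_t\rangle_N\ge\bar v-\sqrt{\bar v\mathcal L_t}\ge\gamma/2.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $A$, with unit eigenvectors $e_l$. The functions $\psi_l=\lambda_l^{-1/2}\langle e_l,J\rangle$ are orthonormal in $L^2$. Let $\Pi$ project onto the span of the $e_l$ with $l>m$. Since $\mathbb E\langle\varepsilon,\psi_l\rangle_N=0$,
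$$\mathbb E\langle\varepsilon,f_t\rangle_N=\mathbb E\sum_{l\le m}\langle f_t-f^*,\psi_l\rangle_{L^2}\langle\varepsilon,\psi_l\rangle_N+\mathbb E\langle\theta_t,\Pi\Phi^*\varepsilon\rangle.$$
The Cauchy–Schwarz inequality gives the following variant of the bound of Ghosh and Belkin (2022):
$$\frac\gamma2\le\sqrt{\frac{m\,\mathcal E_t}N}+\sqrt{\frac{\mathbb E\|\theta_t\|^2}N\sum_{l>m}\lambda_l}.\tag{16}$$
Taking $m=w$ proves (a), which is trivial for $w=\infty$.

For (c), we use the bump construction of Rakhlin and Zhai (2019). Constants may now depend on the kernel and the input density. Let $\delta_j$ be half the distance from $x_j$ to the nearest other input. Let $g$ be the sum of rescaled smooth bumps centered at the $x_j$, with heights $y_j$ and radii $\delta_j$. Their supports are disjoint, and $g$ interpolates the data.

For $k=\lceil(d+1)/2\rceil$, we have $\|g\|_{L^2(\mathbb S^d)}\le C$ and $\|g\|_{H^k}^2\le C\sum_j\delta_j^{d-2k}$. Since $\Pr(\delta_j\le r)\le CNr^d$ and $0<2k-d<d$, it follows that $\mathbb E\|g\|_{H^k}^2\le CN^{2k/d}$. Sobolev interpolation and Jensen's inequality give $\mathbb E\|g\|_{H^{(d+1)/2}}^2\le CN^{1+1/d}$.

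By Lemma 1, $\|\theta_t\|$ is at most the norm of any interpolating parameter. Hence $\mathbb E\|\theta_t\|^2\le CN^{1+1/d}$. The min–max principle, applied to spherical harmonics, gives $\lambda_l\le Cl^{-1-1/d}$. With $m=RN$, the last term of (16) is at most $CR^{-1/(2d)}$. Choose an integer $R$ that makes this at most $\gamma/4$. Then $\mathcal E_t\ge\gamma^2/(16R)$. ∎

## Appendix D. Proof of Theorem 3

### D.1. Proof of Part (a)

Write $\|a\|_P^2=\langle a,Pa\rangle_N$. By Lemma 1, FedAvg is unit-step GD on the convex, $1$-smooth function $\frac s2\|y-\Phi\theta\|_P^2$. The standard guarantee for GD gives, for every $\theta'$,
$$\|r_t\|_P^2\le\|y-\Phi\theta'\|_P^2+\|\theta'\|^2/(st).$$
Choose $\theta'$ attaining $\mathcal A_t(f^*)$, and put $e=f_t-f^*$. Subtracting $\|\varepsilon\|_P^2$ from both sides gives
$$\tfrac12\mathbb E\|e\|_N^2\le2\,\mathbb E\langle e,\varepsilon\rangle_N-2\,\mathbb E\langle e,(I-P)\varepsilon\rangle_N+o(1).$$

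We have $\mathbb E\langle e,\varepsilon\rangle_N=\mathbb E\langle\theta_t,\Phi^*\varepsilon\rangle\le2\sqrt{st/N}=o(1)$. On client $i$, each entry of $(I-P)\varepsilon$ is bounded by $\kappa$ times the norm of the local average of $\varepsilon_jJ_j$. That average is $h_i\chi+o(1)$ in $L^2$, and $\|\chi\|\le1$. Hence $\mathbb E\|(I-P)\varepsilon\|_N^2\le\kappa^2H+o(1)$, and
$$\mathbb E\|e\|_N^2\le16\kappa^2H+o(1)\le4Hs^2+o(1).$$

Expanding the squares and using $\|\theta_t\|\le2\sqrt{st}$ gives $\mathbb E\big|\|e\|_N^2-\|e\|_{L^2}^2\big|=O(t/\sqrt N)=o(1)$. For centralized GD, the same argument applies with $P=I$.

### D.2. The Cluster Model Satisfies the Assumptions

We have $1/2\le\Theta\le1$ and $\gamma\le1/2$, so Assumption 3 holds.

Put $\bar J(\bar x)=\mathbb E_\xi J(x)$, $\tilde J=J-\bar J$ and $\tilde A=\mathbb E[\tilde J\otimes\tilde J]$. With probability tending to one, the matrix of weights acting on $\xi$ has norm at most $2(\sqrt n+\sqrt d)$. The Poincaré inequality on the sphere then gives
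$$\|\tilde A\|\le C(1/n+1/d).\tag{17}$$

Let $\bar\sigma(z)=\mathbb E\sigma(z+g)$ for a standard Gaussian $g$. Its derivative is positive and integrable. Let $\bar x^1,\dots,\bar x^L$ be the values of $\bar x$. The functions
$$(\bar W,b)\mapsto\bar\sigma(\langle\bar W,\bar x^l\rangle+b),\qquad l\le L,\tag{18}$$
are linearly independent. To see this, choose $\bar W$ with distinct projections $\langle\bar W,\bar x^l\rangle$, differentiate a linear relation in $b$, and take Fourier transforms near zero.

By the law of large numbers, the Gram matrix of the $\bar J(\bar x^l)$ converges in probability to half the sum of the all-ones matrix and the Gaussian Gram matrix of (18). This limit is positive definite. With probability tending to one, every function of $\bar x$ bounded by $1$ therefore equals $\langle\theta,\bar J\rangle$ for some $\|\theta\|\le C$. Such a function has $\mathcal A_T\le C\|\tilde A\|+C/T$.

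This applies to $f^*$ and to $f^*\langle\bar J,J(x')\rangle$. The latter is within $\|\tilde A\|^{1/2}$ of $f^*\Theta(\cdot,x')$ in $L^2$. Assumption 4 follows.

### D.3. The Smallest Eigenvalue

We use the following consequence of Oliveira (2013, Theorem 3.1). Let $F_1,\dots,F_n$ be independent copies of $F\in\mathbb R^N$, and suppose $\mathbb E\langle\beta,F\rangle^4\le C_0(\mathbb E\langle\beta,F\rangle^2)^2$ for all $\beta$. If $n\ge C(C_0)N$, then $n^{-1}\sum_kF_kF_k^\top\succeq\frac12\mathbb EFF^\top$ with probability at least $1-2e^{-N}$.

Outside an event of probability $2e^{-cd}$, the matrix with rows $\xi_j$ has all singular values in $[1/2,2]$ (Vershynin, 2012, Theorem 5.58). Fix such inputs. Let $F$ be the vector of outputs of one random neuron, and let $(\bar W,b)$ be its signal weights and bias. For a unit vector $\beta$, split $\langle\beta,F\rangle=F'+F''$, where $F'$ is its conditional mean given $(\bar W,b)$.

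The variable $F'$ lies in the fixed finite-dimensional span of (18), so $\mathbb EF'^4\le C(\mathbb EF'^2)^2$. Given $(\bar W,b)$, the variable $F''$ is a centered $C$-Lipschitz function of a Gaussian vector, so $\mathbb EF''^4\le C$. Bessel's inequality and Gaussian integration by parts give
$$\mathbb EF''^2\ge\mathbb E\Big\|\sum_j\beta_j\bar\sigma'(\langle\bar W,\bar x_j\rangle+b)\,\xi_j\Big\|^2\ge\frac14\sum_j\beta_j^2\,\mathbb E\bar\sigma'(\langle\bar W,\bar x_j\rangle+b)^2\ge c.$$
Since $F'$ and $F''$ are orthogonal, the moment condition holds and $\mathbb EFF^\top\succeq cI$.

Thus, for $n\ge CN$, the event $\Omega=\{NK\succeq cI\}$ has probability at least $1-e^{-cN}$ for large $N$. By Markov's inequality, the same holds conditionally, with a smaller exponent, for all but a vanishing fraction of initializations. Since $\|\theta_t\|\le2\sqrt{st}$, the complement of $\Omega$ contributes $o(1)$ to $\mathcal E_t$.

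### D.4. The Risk After Memorization

Work on $\Omega$. Let $\mathbf J$ be the matrix with rows $J_j$. Its pseudoinverse satisfies $\|\mathbf J^\dagger\|\le C$, and $\theta^\circ=\mathbf J^\dagger y$ interpolates the data. On the row space of $\mathbf J$, we have $\mathcal P\succeq c\min\{s,1\}I/N$. Lemma 1 gives $\|\theta_t-\theta^\circ\|\le1/N$ at the stated round. We bound the signal and noise parts of $\theta^\circ$.

**1) Signal.** Write $f^*=\langle\theta^*,\bar J\rangle$ with $\|\theta^*\|\le C$, and put $q_j=\langle\theta^*,\tilde J_j\rangle$. The $q_j$ are independent and bounded, and (17) gives $\mathbb Eq_j^2\le C/N$. Hence $\mathbb E\|q\|_2^4\le C$.

The vector $\theta'=\mathbf J^\dagger f^*-\theta^*$ satisfies $\mathbf J\theta'=-q$ and $\|\theta'\|\le C(1+\|q\|_2)$. Therefore
$$\|f_{\theta'}\|_{L^2}^2\le\|A-\hat A\|\,\|\theta'\|^2+\|q\|_2^2/N,$$
whose expectation on $\Omega$ is $o(1)$. Also $\|f_{\theta^*}-f^*\|_{L^2}=o(1)$ by (17).

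**2) Noise.** Given $X$, the contribution of $\mathbf J^\dagger\varepsilon$ is at most
$$\operatorname{tr}\big(\mathbf J^{\dagger\top}A\,\mathbf J^\dagger\big)\le CN\|\tilde A\|+\sum_{l\le L}\|\mathbf J^{\dagger\top}\bar J(\bar x^l)\|_2^2.$$
Let $\beta_l\in\mathbb R^N$ have entries $\mathbf 1\{\bar x_j=\bar x^l\}/(N\Pr(\bar x=\bar x^l))$. Then
$$\mathbf J^{\dagger\top}\bar J(\bar x^l)=\beta_l+\mathbf J^{\dagger\top}\big(\bar J(\bar x^l)-\mathbf J^\top\beta_l\big).$$
Both terms have second moment $O(1/N)$ on $\Omega$, because $\mathbf J^\top\beta_l$ is an empirical average with mean $\bar J(\bar x^l)$.

Together with (17), this proves $\mathcal E_t\le CN/n+o(1)$. The two-sided bound follows from part (a) and Theorem 2(a). When $n<CN$, part (a) alone gives the upper bound. ∎

## Appendix E. Proof of Theorem 4

Let $\hat{\mathbb E}$ be the sample average, $\mathbb E_0$ the expectation over a fresh example, and $\mathbf 1_i=\mathbf 1\{\iota=i\}$. Put $e=f_t-f^*$ and $g_i=\mathbb E[\varepsilon J\mid\iota=i]$. Then
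$$\Phi^*Pr_t-\Delta=\sum_i\varphi(\hat A_i)\Big[(\hat{\mathbb E}-\mathbb E_0)(\mathbf 1_i\varepsilon J)-\mathbb E_0(\mathbf 1_ieJ)-(\hat{\mathbb E}-\mathbb E_0)(\mathbf 1_ieJ)\Big]+\sum_ip_i\big(\varphi(\hat A_i)-\varphi(A_i)\big)g_i.$$
We bound the expected norms of the four sums, using $\|\varphi(\hat A_i)\|\le1$.

The first is at most $\sum_i\sqrt{\mathbb E[\mathbf 1_i\varepsilon^2]/N}\le\sqrt{M/N}$. The second is at most $\sqrt{\mathcal E_t}$.

For the third, let $(\psi_l)$ be an $L^2$-orthonormal basis of the span of $f^*$ and the coordinates of $J$. It has at most $w+1$ elements. Almost surely,
$$\big\|(\hat{\mathbb E}-\mathbb E_0)(\mathbf 1_ieJ)\big\|\le\|e\|_{L^2}R_i,\qquad R_i^2=\sum_l\big\|(\hat{\mathbb E}-\mathbb E_0)(\mathbf 1_i\psi_lJ)\big\|^2.$$
Since $\sum_i\mathbb ER_i^2\le(w+1)/N$, the third sum is at most $\sqrt{\mathcal E_t\,M(w+1)/N}$.

For the fourth, telescoping the powers gives $\|\varphi(\hat A_i)-\varphi(A_i)\|\le\kappa\|\hat A_i-A_i\|$. Moreover,
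$$p_i(\hat A_i-A_i)=(\hat p_i\hat A_i-p_iA_i)+(p_i-\hat p_i)\hat A_i$$
has expected norm at most $2\sqrt{p_i/N}$. Since $\|g_i\|\le2$, the fourth sum is at most $4\kappa\sqrt{M/N}\le2s\sqrt{M/N}$.

Finally, Lemma 1 gives $\|\Phi^*Pr_t\|\le(s(2t+1))^{-1/2}$. The triangle inequality completes the proof. ∎
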